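# Social welfare optimisation under a limited budget on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that rewards cooperators or punishes defectors can spend only a limited amount at any one time. We determine how much social welfare it can create on any connected network of bounded degree, up to polylogarithmic factors in the budget. The optimum is over all schemes, including adaptive, hybrid and individually targeted ones.

The population of $N$ players follows the Fermi rule, without mutation, from a single cooperator. Welfare is averaged over $T\ge N^4$ generations. The game is either a strict dilemma, in which defectors out-earn adjacent cooperators, at any fixed selection intensity, or the networked Donation Game with any benefit-to-cost ratio at a sufficiently small fixed intensity.

Let $m(k)$ be the size of the largest set that can be assembled one vertex at a time with never more than $k$ boundary edges. We prove that the optimal welfare with budget $B$ is the surplus per cooperator times $m(B)$, up to powers of $\log T$ in the argument of $m$ and an additive error $O(B)$. Reward alone, or punishment alone, attains this. For polynomial horizons, the budget needed for full cooperation is therefore the cutwidth of the network, up to polylogarithmic factors. To the same accuracy, welfare on the square lattice grows quadratically with the budget until it saturates, whereas untargeted incentives give at most linear returns.

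## 1 Introduction

In a social dilemma, individuals who copy their more successful peers tend to abandon cooperation, although all would gain from it. One remedy is an external institution that rewards cooperators or punishes defectors [2]. The cost of doing so in finite well-mixed populations was analysed in [3, 4].

Nguyen et al. [1] replaced cost by *social welfare*, the payoff of the population net of the institution's spending. They optimise one incentive level, applied to all cooperators or to all defectors. They argue that institutions should be assessed by the welfare they deliver with limited resources, and they leave adaptive, hybrid and individually targeted incentives open.

Targeting is especially natural in structured populations. Lattice simulations indicate that local interventions can be much cheaper than global ones [5], and such interventions have been compared in terms of welfare in [6]. Analytical work on networks has treated uniform incentives in the pair approximation [7], deterministic node-level equations [8], and static rewards under deterministic imitation [9]. To our knowledge, the best welfare attainable in the stochastic process was not known even in order of magnitude.

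In this paper we find this order of magnitude, up to logarithmic factors in the budget, on every connected network of bounded degree. We work with Fermi dynamics without mutation, over a long finite horizon, for the two classes of dilemmas in Section 2.2. The answer is a combinatorial quantity that does not depend on the game. A simple scheme converts a set of players one at a time while protecting its boundary. Our main contribution is to prove that no other scheme does substantially better.

The closest earlier results concern SIS epidemics. Drakopoulos, Ozdaglar and Tsitsiklis [10] cure an epidemic along an ordering with small cuts, using a budget of the order of the cutwidth plus $\log N$. Our scheme adapts their idea. Their converse [11] requires the cutwidth to be linear in $N$. A tilted cutwidth also governs the speed of uncontrolled logit dynamics in coordination games [12].

Our converse applies at every scale of cutwidth above a polylogarithm, and to partial as well as full conversion. It must also handle a feature absent from the curing model. There, every recovery is produced by the controller. Under imitation, defectors also turn into cooperators for free, and when selection is weak they do so almost as often as the reverse.

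### Organisation of the paper

Section 2 sets up the model and Section 3 states the results. Section 4 evaluates them on standard networks, and Section 5 discusses what remains open. The proofs are in Appendices A and B.

## 2 Models and Methods

### 2.1 Evolutionary game model

Players occupy the vertices of a connected simple graph $G=(V,E)$ with $N\ge3$ vertices and degrees $d_v\le d$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$. We write $C$ for the set of cooperators and $x$ for its indicator vector. Initially there is one cooperator, at an arbitrary vertex.

In each step, a uniformly chosen player $v$ picks a uniformly chosen neighbour $u$ and copies its strategy with probability

$$\varphi\big(\beta(f_u-f_v)\big),\qquad \varphi(s)=(1+e^{-s})^{-1}.$$

Here $f$ is fitness and $\beta>0$ is the selection intensity. A generation consists of $N$ steps. Time is measured in generations, so all times are multiples of $1/N$. The symbol $\int_s^t$ means $1/N$ times the sum over the steps in $[s,t)$.

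### 2.2 Social dilemmas

Player $v$ earns a payoff $\Pi_v=\Pi_v(x)$. We assume that there are constants $q,M>0$ such that, in every state,

$$|\Pi_v|\le M,\qquad \Big|\sum_v\Pi_v-q|C|\Big|\le M|\partial C|. \tag{1}$$

Thus $q$ is the surplus created by a cooperator. Throughout the paper we also assume one of the following.

**(I) Strict dilemma.** There is $\delta_0>0$ such that $\Pi_u-\Pi_v\le-\delta_0$ whenever a cooperator $u$ is adjacent to a defector $v$. The intensity $\beta>0$ is arbitrary.

This covers both games of [1], played across the population, with imitation taking place on $G$. The Donation Game with benefit $b$ and cost $c$ has $q=b-c$ and $\delta_0=c$. The Public Goods Game with group size $n$ and factor $1<r<n$ has $q=c(r-1)$ and $\delta_0=c(1-r/n)$.

**(II) Networked Donation Game.** Payoffs are averaged over neighbours:

$$\Pi_v=\frac b{d_v}\sum_{u\sim v}x_u-cx_v,\qquad b>c>0.$$

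Here $\beta\le\beta_0(b,c)$, where the positive constant $\beta_0$ comes from Lemma 1 and does not depend on $G$. Condition (1) holds with $q=b-c$ and $M=b$. If $b(1-2/d)<c$, this game also belongs to class (I), so every $\beta$ is allowed.

### 2.3 Social welfare optimisation under a budget

Before each step the institution chooses amounts $\theta_v\ge0$ with $\sum_v\theta_v\le B$. A cooperator then has fitness $\Pi_v+a\theta_v$ and a defector has fitness $\Pi_v-\hat a\theta_v$. The constants $a,\hat a>0$ are the efficiencies of reward and punishment.

A *scheme with budget $B$* is any rule for making these choices. It may be randomised and may use the network and the whole history. It is *uniform* if in each step all cooperators receive the same amount and all defectors receive the same amount.

Fix an integer horizon $T\ge N^4$ and put $\ell=\log T$. The social welfare of a scheme is

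$$SW=\mathbb E\,\frac1T\int_0^T\Big[\sum_v\Pi_v+(a-1)\sum_{v\in C}\theta_v-(1+\hat a)\sum_{v\notin C}\theta_v\Big]. \tag{2}$$

The bracket is the welfare of a state as in [1]. That paper sums it until absorption. We average it over a fixed horizon, so time spent in full cooperation counts. Let $SW^*(B)$ be the supremum of (2) over all schemes with budget $B$.

The *model parameters* are $d,\beta,a,\hat a,q,M$, together with $\delta_0$ or $b,c$. All constants, including those in $O(\cdot)$, depend only on these.

### 2.4 The sweep profile

The *width* of a set $S$ is

$$\operatorname{width}(S)=\min_{(v_1,\dots,v_{|S|})}\ \max_i\,|\partial\{v_1,\dots,v_i\}|,$$

where the minimum is over orderings of $S$ and boundaries are taken in $G$. This quantity is called impedance in [10]. The width of $V$ is the *cutwidth* $\operatorname{cw}(G)$. We define the *sweep profile* of $G$ by

$$m(k)=\max\{|S|:\operatorname{width}(S)\le k\}.$$

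## 3 Main results

All statements are under the assumptions of Section 2. The letter $A$ denotes a sufficiently large constant depending only on the model parameters.

### 3.1 Optimal social welfare

**Theorem 1 (Welfare as a function of the budget).** *For every $B\ge A\ell$,*

$$q\,m\Big(\frac{B}{A\ell}\Big)-AB\ \le\ SW^*(B)\ \le\ q\,m\big(B\ell^{A}\big)+AB .$$

*The lower bound is achieved by a scheme that only rewards, and also by a scheme that only punishes.*

The upper bound follows from a structural statement about every state that an institution can reach.

**Theorem 2 (Confinement of cooperation).** *Under any scheme with budget $B\ge1$, the following holds with probability at least $1-1/T$. At every time $t\le T$, the set $C_t$ is contained in a set of width at most $B\ell^A$.*

The lower bound comes from the following scheme.

**Algorithm 1 (Sweep).** The input is an ordering $v_1,\dots,v_n$ of a set $S$ whose initial segments have at most $k$ boundary edges.

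1. Fix a walk $o_0,o_1,\dots$ that starts at the initial cooperator and travels to $v_1$, then $v_2$, and so on, along shortest paths. Let $U_i$ consist of $o_i$ and the destinations reached by move $i$.
2. Put $\theta^\sharp=(2M+2\ell/\beta)/\min(a,\hat a)$. In stage $i$, the reward version spends $\theta^\sharp$ on each member of $U_i$ with a neighbour outside $U_i$. The punishment version spends $\theta^\sharp$ on each defector adjacent to $U_i$.
3. Pass to stage $i+1$ as soon as $o_{i+1}$ is a cooperator. The last stage, in which $U_i=S$, continues indefinitely. If a member of the current $U_i$ defects, abort and spend nothing further.

### 3.2 The budget needed for full cooperation

**Theorem 3 (Cutwidth threshold).**

*(i) If $B\ge A\operatorname{cw}(G)\log N$, then reward alone, or punishment alone, can bring about full cooperation within $N^4$ generations with probability at least $1-A/N^2$.*

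*(ii) If $1\le B<\operatorname{cw}(G)/(\log T)^A$, then every scheme with budget $B$ reaches full cooperation within $T$ generations with probability at most $1/T$.*

Part (ii) holds for every $T\ge N^4$. Below the threshold, the waiting time is therefore at least exponential in a power of $\operatorname{cw}(G)/B$.

An ordering within a factor $O(\log^2N)$ of the cutwidth can be found in polynomial time [15]. A scheme that reaches full cooperation with a budget within a polylogarithmic factor of the threshold can thus be computed efficiently.

### 3.3 Targeted vs uniform incentives

**Proposition 1.** *Every uniform scheme with budget $B\ge1$ has $SW\le A(B+\ell)$.*

This includes uniform schemes that adapt their levels over time and combine both instruments. Together with Theorem 1, it shows that the value of targeting is governed by how much faster than linearly $m$ grows.

### Idea of the proofs

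The number of cooperators, suitably weighted, drifts downwards when $|\partial C|$ is much larger than $B$. This does not prove Theorem 2. The institution may abandon a large region, whose collapse keeps $|\partial C|$ large for a long time, while it makes progress elsewhere.

We divide the time before $t$ into logarithmically many blocks of halving lengths, and cover the cooperators created in each block in turn. The difficulty is that an older covered set with $k$ boundary edges produces new cooperators for free, acting like an extra budget of order $k$. Treating it as such multiplies the boundary by a constant in every block, which loses a power of $T$.

Two observations remove this loss.

- The free conversions almost all stay close to the old set. Their lasting effect is that of a budget $\eta k$ for a small $\eta$ (Lemma 3(b)).
- The time average of the configuration over a block is nearly a subsolution of a discrete elliptic inequality (Lemma 3(c)). As in Perron's method, such inequalities are preserved by pointwise maxima.

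The boundaries contributed by different blocks then add instead of multiplying.

## 4 Applications to standard networks

**Corollary 1.** *Fix the model parameters and $0<\xi<1$. Let $T=N^4$, $B=N^\xi$ and $N\to\infty$.*

*(i) On the cubic grid of fixed dimension $\nu\ge2$,*
$$SW^*(B)=N^{\min\{1,\ \xi\nu/(\nu-1)\}+o(1)}.$$

*(ii) On bounded-degree trees, $SW^*(B)=(1+o(1))qN$. The same holds on bounded-degree planar graphs if $\xi>1/2$.*

*(iii) On bounded-degree expanders, $SW^*(B)\le N^{\xi+o(1)}$.*

*In all these cases uniform schemes achieve at most $O(N^\xi)$.*

*Proof.* By Theorem 1 and Proposition 1 it suffices to estimate $m$.

(i) A box of side $j$, ordered lexicographically, has width $O(j^{\nu-1})$. Conversely, every set $U$ with $|U|\le N/2$ satisfies $|\partial U|\ge|U|^{1-1/\nu}$ [16]. Apply this to the first $\lfloor|S|/2\rfloor$ vertices in an ordering of $S$. It follows that $m(k)$ has order $\min\{N,k^{\nu/(\nu-1)}\}$ for large $k$.

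(ii) A tree can be split into parts of at most half its size by deleting one vertex. A planar graph on $n$ vertices can be split into parts of size at most $2n/3$ by deleting at most $\sqrt{8n}$ vertices [17]. Ordering the parts recursively gives cutwidth $O(\log N)$ and $O(\sqrt N)$, respectively.

(iii) Suppose $|\partial U|\ge h|U|$ whenever $|U|\le N/2$, for a fixed $h>0$. The argument in (i) gives $m(k)\le2k/h+1$. ∎

The sweep profile cannot be replaced by the isoperimetric profile. Take expanders of sizes $4,8,\dots,2^n$ and join them in a chain by single edges. This graph has sets of every size with only $O(\log N)$ boundary edges. Yet a set of width $k\ge1$ contains only $O(k)$ vertices of each expander, by the argument in (iii). Hence $m(k)=O(k\log N)$, and the bound in (iii) applies.

## 5 Conclusions and Future Work

For the dilemmas considered here, the welfare that a budget can buy on a bounded-degree network is set by the sweep profile. The choice between reward and punishment, their efficiencies and the use of hybrid rules affect the required budget by at most polylogarithmic factors. The choice of whom to target can change welfare by a power of the population size.

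Several questions remain. Our exponent $A$ grows as selection weakens, and we do not know whether an absolute exponent suffices. The proof needs bounded degrees, so it does not cover complete or scale-free graphs. It also leaves out recurrent mutation. Finally, it does not cover the networked Donation Game when both $b/c$ and $\beta$ are large, where clusters of cooperators may survive unaided.

## A Proof of the main results: confinement

Fix a scheme with budget $B\ge1$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, where the constant depends only on the model parameters.

### A.1 A drift inequality at each vertex

For functions on $V$, put

$$(Ph)_v=\frac1{d_v}\sum_{u\sim v}h_u,\qquad \langle\psi,h\rangle=\sum_vd_v\psi_vh_v.$$

Summation by parts gives

$$\langle\psi,Ph-h\rangle=-\sum_{uv\in E}(\psi_u-\psi_v)(h_u-h_v). \tag{A1}$$

Let $\rho_v=d_v^{-1}\sum_{u\sim v}|x_u-x_v|$ be the fraction of neighbours that disagree with $v$. Given the past and the current incentives, $v$ switches strategy in the next step with probability $\lambda_v/N$, where

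$$\lambda_v=\frac1{d_v}\sum_{u\sim v}|x_u-x_v|\,\varphi\big(\beta(f_u-f_v)\big)\le\rho_v .$$

For a function $F$ of the state, let $\mathcal LF=\sum_v\lambda_v\,(F(x^{(v)})-F(x))$, where $x^{(v)}$ is $x$ with $v$ switched.

For constants $0\le\kappa\le\zeta\le1/8$, to be chosen in Lemma 1, define

$$y=x-\zeta\rho,\qquad z=x-\kappa\rho,\qquad \alpha=\rho+\zeta P\rho .$$

In class (I) we shall take $\kappa=\zeta=0$, so that $y=z=x$. Since $|z_u-z_v|\le|x_u-x_v|+\kappa(\rho_u+\rho_v)$, we have

$$-\tfrac18\le y\le z\le x\le1,\qquad \sum_{u\sim v}|z_u-z_v|\le2d_v\alpha_v. \tag{A2}$$

Counting disagreeing edges gives $\sum_{v\notin S}d_v\rho_v\le2\sum_{v\in C\setminus S}d_v+|\partial S|$ for every $S$. Hence

$$\langle\mathbf 1_{V\setminus S},y\rangle\ge\tfrac34|C\setminus S|-|\partial S|. \tag{A3}$$

**Lemma 1.** *There are constants $\gamma\in(0,1)$ and $0\le\kappa\le\zeta\le1/8$ such that, in every state and for every $v$,*

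$$\mathcal Ly_v\le\tfrac12(Pz-z)_v-2\gamma\alpha_v+\sigma_v,$$

*where $\sigma\ge0$ and $\langle\mathbf 1,\sigma\rangle\lesssim\sum_{uv\in\partial C}(\theta_u+\theta_v)\le dB$.*

In class (II), this is a state-by-state form of the known cancellation of the benefit under weak pairwise comparison. See [13], and the related coalescence identities in [14].

*Proof.* As $\varphi$ is $\frac14$-Lipschitz, incentives change $\lambda_v$ by at most

$$e_v=\frac{\beta\max(a,\hat a)}{4d_v}\sum_{u\sim v}|x_u-x_v|(\theta_u+\theta_v).$$

A switch at $v$ changes $y_v$ by at most $2$. A switch at a neighbour changes it by at most $\zeta/d_v$. So incentives change $\mathcal Ly_v$ by at most $\sigma_v:=2e_v+\zeta(Pe)_v$, and $\sigma$ satisfies the stated bound. It remains to treat $\theta=0$, where

$$\mathcal Lx_v=\tfrac12(Px-x)_v+\frac1{2d_v}\sum_{u\sim v}(x_u-x_v)\tanh\frac{\beta(\Pi_u-\Pi_v)}2 .$$

*Class (I).* The last term is at most $-\frac12\tanh(\beta\delta_0/2)\rho_v$. Take $\kappa=\zeta=0$ and $\gamma=\frac14\tanh(\beta\delta_0/2)$.

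*Class (II).* Let $\beta\le1$. In this part of the proof the $O(\cdot)$ constants depend only on $b,c$. Expanding the hyperbolic tangent gives

$$\mathcal Lx_v=\tfrac12(Px-x)_v+\tfrac\beta4(bQ_v-c\rho_v)+O(\beta^2\rho_v),$$

where

$$Q_v=\frac1{d_v}\sum_{u\sim v}(x_u-x_v)\big((Px)_u-(Px)_v\big).$$

Let $\mathcal L_0$ be the neutral operator, with rates $\rho_v/2$. For an edge $uv$ put $\chi=|x_u-x_v|$. Checking the cases $\chi=0$ and $\chi=1$ gives

$$\mathcal L_0\chi=\tfrac12(1-2\chi)(\rho_u+\rho_v),\qquad (x_u-x_v)\big((Px)_u-(Px)_v\big)=\chi(1-\rho_u-\rho_v).$$

The second expression equals $\mathcal L_0\chi+\chi-\frac12(\rho_u+\rho_v)$. The first is at least $\frac12\rho_u-2\chi$. Averaging over $u\sim v$ yields

$$Q_v=\mathcal L_0\rho_v-\tfrac12(P\rho-\rho)_v,\qquad \mathcal L_0\rho_v\ge\tfrac12(P\rho)_v-2\rho_v .$$

Since $\lambda_u=\rho_u/2+O(\beta\rho_u)$, we also have $\mathcal L\rho_v=\mathcal L_0\rho_v+O(\beta(\rho+P\rho)_v)$.

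Take $\kappa=\beta b/4$ and $\zeta=\kappa+\beta c/16$. Then

$$\begin{aligned}\mathcal Ly_v&=\tfrac12(Pz-z)_v-\tfrac{\beta c}4\rho_v-\tfrac{\beta c}{16}\mathcal L_0\rho_v+O\big(\beta^2(\rho+P\rho)_v\big)\\ &\le\tfrac12(Pz-z)_v-\tfrac{\beta c}{32}(\rho+P\rho)_v+O\big(\beta^2(\rho+P\rho)_v\big).\end{aligned}$$

Choose $\beta_0(b,c)$ so small that $\zeta\le1/8$ and the error term is at most $\frac{\beta c}{64}(\rho+P\rho)_v$. The claim then holds with $\gamma=\beta c/128$. ∎

### A.2 Estimates along a sample path

Let $\eta\in(0,1/\ell]$ be a deterministic number, to be fixed in Section A.3. Implied constants do not depend on $\eta$.

For $S\subseteq V$, define $\psi^S=0$ on $S$ and

$$\psi^S_v=\min\big\{1,\ \eta(1+\gamma)^{\operatorname{dist}(v,S)-1}\big\}\qquad(v\notin S),$$

with $\psi^\varnothing=\mathbf 1$.

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following holds. For all times $s<t\le T$, all $S\subseteq V$ and both $\psi\in\{\mathbf 1_{V\setminus S},\psi^S\}$,*

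$$\langle\psi,y(t)-y(s)\rangle\le\int_s^t\big\langle\psi,\tfrac12(Pz-z)-\gamma\alpha+\sigma\big\rangle+\frac{42d}{\gamma}\,\ell\,(1+|\partial S|). \tag{A4}$$

*Proof.* Fix $\psi:V\to[0,1]$, and let $Y$ be the increment of $F=\langle\psi,y\rangle$ in one step. A switch at $u$ changes $F$ by at most

$$j_u=2d_u\psi_u+\zeta\sum_{v\sim u}\psi_v\le3d.$$

Moreover $\sum_u\rho_uj_u\le2\langle\psi,\alpha\rangle$. Conditionally on the past and the current incentives, we therefore have $\mathbb EY^2\le6d\langle\psi,\alpha\rangle/N$.

Put $\mu=\gamma/(6d)$. Since $e^w\le1+w+w^2$ for $|w|\le1$,

$$\mathbb Ee^{\mu Y}\le\exp\Big(\frac\mu N\big(\mathcal LF+\gamma\langle\psi,\alpha\rangle\big)\Big).$$

Iterate this bound over the steps in $[s,t)$, then apply Lemma 1 and Markov's inequality. For fixed $s,t,S,\psi$, inequality (A4) fails with probability at most $T^{-7(1+|\partial S|)}$.

As $G$ is connected, $\partial S$ determines $S$ up to complement. So at most $2N^{2k}$ sets have $k$ boundary edges. The total failure probability is at most

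$$(NT)^2\sum_{k\ge0}4N^{2k}T^{-7(1+k)}\le8T^{-3}\le1/T.\qquad∎$$

The rest of Appendix A is deterministic and takes place on $\mathcal G$. Since (A4) holds for all $S$ at once, it may be applied to sets that depend on the whole sample path.

Put $p=\log d/\log(1+\gamma)\ge1$. For $h:V\to\mathbb R$ define

$$\Phi_v(h)=\sum_{u\sim v}\big[(h_v-h_u)+\gamma|h_v-h_u|\big],\qquad \operatorname{TV}(h)=\sum_{uv\in E}|h_u-h_v|.$$

Adding a constant to $h$ does not change $\Phi_v(h)$. Since $w\mapsto w+\gamma|w|$ is increasing,

$$H\ge h\ \text{ and }\ H_v=h_v\quad\Longrightarrow\quad\Phi_v(H)\le\Phi_v(h). \tag{A5}$$

Also, $\sum_v\Phi_v(h)=2\gamma\operatorname{TV}(h)$.

**Lemma 3.** *On $\mathcal G$, the following hold for all $s<t\le T$ and $S\subseteq V$.*

*(a) We have*
$$\int_s^t\langle\mathbf 1_{V\setminus S},\alpha\rangle\lesssim|C_s\setminus S|+(|\partial S|+B)(t-s)+\ell(1+|\partial S|).$$

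*(b) If $C_s\subseteq S$, then*
$$|C_t\setminus S|\lesssim\eta^{-p}(1+|\partial S|)+(\eta|\partial S|+B)(t-s).$$

*(c) If bars denote time averages over $[s,t)$, then for every $v$*
$$\Phi_v(\bar z)\lesssim d_v\bar\sigma_v+\frac{\ell}{t-s}.$$

*Proof.* (a) Use (A4) with $\psi=\mathbf 1_{V\setminus S}$. By (A1) and (A2), $\frac12\langle\psi,Pz-z\rangle\le|\partial S|$. Also $\langle\psi,y(s)\rangle\le d|C_s\setminus S|$, while $\langle\psi,y(t)\rangle\ge-|\partial S|$ by (A3). Rearranging gives the claim.

(b) Use (A4) with $\psi=\psi^S$. On an edge of $\partial S$ we have $|\psi_u-\psi_v|=\eta$. On every other edge, $|\psi_u-\psi_v|\le\frac\gamma2(\psi_u+\psi_v)$. By (A1) and (A2),

$$\langle\psi,Pz-z\rangle\le2\eta|\partial S|+\gamma\langle\psi,\alpha\rangle.$$

Since $C_s\subseteq S$, we have $\langle\psi,y(s)\rangle\le0$. Therefore

$$\langle\psi,y(t)\rangle\lesssim(\eta|\partial S|+B)(t-s)+\ell(1+|\partial S|).$$

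The functions $\psi$ and $\mathbf 1_{V\setminus S}$ differ only at vertices outside $S$ within distance $L=\lceil\log(1/\eta)/\log(1+\gamma)\rceil$ of $S$. There are at most $d^L|\partial S|\le d\eta^{-p}|\partial S|$ such vertices. The claim now follows from (A3) and $\ell\le\eta^{-p}$.

(c) Use (A4) with $S=V\setminus\{v\}$ and $\psi=\mathbf 1_{\{v\}}$. The left side is at least $-2d$. Dividing by $t-s$ gives

$$\gamma d_v\bar\alpha_v+\tfrac12\sum_{u\sim v}(\bar z_v-\bar z_u)\le d_v\bar\sigma_v+O\Big(\frac{\ell}{t-s}\Big).$$

By (A2) and the triangle inequality, $\sum_{u\sim v}|\bar z_v-\bar z_u|\le2d_v\bar\alpha_v$. So the left side is at least $\frac12\Phi_v(\bar z)$. ∎

### A.3 Covering the cooperators

The next proposition is the core of the proof. It covers $C_t$ by a set that has a small boundary and consists of vertices that have cooperated substantially in the past.

**Proposition 2.** *For a suitable $\eta$ there is $k_0\lesssim B\ell^{4p+5}$ with the following property. On $\mathcal G$, for every $t\le T$ there is a set $S(t)\supseteq C_t$ such that $|\partial S(t)|\le k_0$ and*

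$$|S(t)\cap U|\le5\ell\,\max_{s\le t}|C_s\cap U|\qquad\text{for all }U\subseteq V. \tag{A6}$$

*Proof.* We shall choose $\eta$ of order $\ell^{-4}$, independently of $t$. Put $\tau_*=\lceil\eta^{-p-1}\rceil$. Lemma 3(b) with $S=C_0$ gives

$$|C_s|\lesssim\tau_*+Bs\qquad(s\le T). \tag{A7}$$

If $t<2\tau_*$, take $S(t)=C_t$, whose boundary is $O(B\tau_*)$. From now on let $t\ge2\tau_*$.

**Blocks.** Let $J\ge1$ be the largest integer with $2^J\tau_*\le t$. Then $J\le2\ell$. For $0\le j\le J$ put

$$\tau_j=2^{J-j}\tau_*,\qquad t_j=t-\tau_j.$$

For $j\ge1$, the block $I_j=[t_{j-1},t_j)$ has length $\tau_j$. Let $\bar x^j$ and $\bar z^j$ be the averages of $x$ and $z$ over $I_j$, and set $\bar z^0=0$.

**Covers.** With $\varepsilon=1/(8\ell)$, define

$$h^j=\bar z^j-j\varepsilon,\qquad H^j=\max_{0\le i\le j}h^i,\qquad W_j=\{v:h^j_v>H^{j-1}_v\}\quad(j\ge1).$$

The coarea formula states that $\operatorname{TV}(H)=\int_{\mathbb R}|\partial\{H>w\}|\,dw$. So we can choose a level $w_j\in[1-(j+1)\varepsilon,\ 1-(j+\frac12)\varepsilon]$ such that $S_j=\{v:H^j_v>w_j\}$ satisfies

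$$|\partial S_j|\le2\operatorname{TV}(H^j)/\varepsilon. \tag{A8}$$

The levels decrease with $j$ and exceed $1/2$, so $\varnothing=S_0\subseteq S_1\subseteq\dots\subseteq S_J$. Their choice also gives three properties.

- **(P1)** If $v\notin S_j$, then $1-\bar z^j_v\ge\varepsilon/2$.
- **(P2)** $W_j\cap S_{j-1}=\varnothing$, because $h^j\le1-j\varepsilon\le w_{j-1}$.
- **(P3)** If $v\in S_J$, then $\bar x^j_v>1/2$ for some $j\ge1$.

We measure the cooperators not yet covered by

$$R_j=\max_{t_j\le s\le t}\ \sum_{v\in C_s\setminus S_j}(1-\bar z^j_v).$$

By (P1),

$$|C_s\setminus S_j|\le16\ell R_j\qquad(t_j\le s\le t). \tag{A9}$$

**Claim.** *For a suitable constant $A_1\ge1$ and a suitable $\eta$, we have $R_j\le A_1B\tau_j$ for $0\le j\le J$.*

While proving the claim, implied constants depend on neither $A_1$ nor $\eta$. Since $t<2\tau_0$, (A7) gives $R_0\lesssim B\tau_0$. Let $j\ge1$ and assume the claim for all smaller indices.

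*Step 1: the sets $W_i$ are small.* Let $1\le i\le j$ and $v\in W_i$. Then $h^i_v>h^{i-1}_v$ and $h^i_v>0$, so

$$\bar x^i_v\ge\bar z^i_v>\max(\bar z^{i-1}_v,0)+\varepsilon.$$

As $0\le\bar x^i_v\le1$, this implies $\bar x^i_v(1-\bar z^{i-1}_v)>\varepsilon$. On the other hand, averaging the sum that defines $R_{i-1}$ over $s\in I_i$ gives

$$\sum_{v\notin S_{i-1}}\bar x^i_v(1-\bar z^{i-1}_v)\le R_{i-1}.$$

All terms are nonnegative. By (P2),

$$|W_i|\le R_{i-1}/\varepsilon\lesssim A_1B\ell\,\tau_i .$$

*Step 2: the covers have small boundaries.* For each $v$, take the least $i\le j$ with $h^i_v=H^j_v$. By (A5), $\Phi_v(H^j)\le\Phi_v(\bar z^i)$. If $i=0$ the right side vanishes, and otherwise $v\in W_i$. Lemma 3(c) and Step 1 give

$$2\gamma\operatorname{TV}(H^j)=\sum_v\Phi_v(H^j)\lesssim\sum_{i=1}^j\Big(B+\frac{\ell|W_i|}{\tau_i}\Big)\lesssim A_1B\ell^3 .$$

The same bound holds for $H^{j-1}$. By (A8),

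$$|\partial S_{j-1}|+|\partial S_j|\lesssim A_1B\ell^4. \tag{A10}$$

*Step 3: there is little disagreement outside the old cover.* Apply Lemma 3(a) on $I_j$ with $S=S_{j-1}$. Using (A9), (A10) and $\tau_j\ge\ell$, we obtain

$$\frac1{\tau_j}\int_{I_j}\langle\mathbf 1_{V\setminus S_{j-1}},\alpha\rangle\lesssim A_1B\ell^4. \tag{A11}$$

An edge leaving $C_s\cup S_{j-1}$ either leaves $S_{j-1}$ or joins disagreeing players outside $S_{j-1}$. Hence the average of $|\partial(C_s\cup S_{j-1})|$ over $s\in I_j$ is also $O(A_1B\ell^4)$.

*Step 4: closing the induction.* Fix $s'\in[t_j,t]$. For each $s\in I_j$, apply Lemma 3(b) between times $s$ and $s'$ with $S=C_s\cup S_{j-1}$. Here $s'-s\le2\tau_j$. Averaging over $s$ and using Step 3 gives

$$\sum_{v\in C_{s'}\setminus S_{j-1}}(1-\bar x^j_v)\lesssim(\eta^{-p}+\eta\tau_j)A_1B\ell^4+B\tau_j .$$

By (A11), replacing $\bar x^j$ by $\bar z^j$ adds at most $O(A_1B\ell^4)$ to the left side. Since $1\le\eta^{-p}\le\eta\tau_j$ and $S_{j-1}\subseteq S_j$, we conclude that

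$$R_j\le A_2\,(\eta\ell^4A_1+1)\,B\tau_j ,$$

where $A_2\ge1$ depends only on the model parameters. Enlarge $A_2$ so that also $R_0\le A_2B\tau_0$. The choices

$$A_1=2A_2,\qquad \eta=\frac1{A_1\ell^4}$$

complete the induction and prove the claim.

**Conclusion.** Put $S(t)=S_J\cup C_t$. We have $\tau_J=\tau_*\lesssim\ell^{4p+4}$. By (A9), (A10) and the claim,

$$|\partial S(t)|\le|\partial S_J|+d\,|C_t\setminus S_J|\lesssim B\ell^4+B\ell\tau_*\lesssim B\ell^{4p+5}.$$

By (P3),

$$|S(t)\cap U|\le|C_t\cap U|+2\sum_{j=1}^J\sum_{v\in U}\bar x^j_v\le(2J+1)\max_{s\le t}|C_s\cap U|,$$

which gives (A6). ∎

### A.4 Proof of Theorem 2

Work on $\mathcal G$ and fix $t\le T$. We show that $S(t)$ has small width.

Let $U\subseteq S(t)$ with $|U|\ge20\ell$. By (A6), there is a first time $s\le t$ at which $|C_s\cap U|\ge|U|/(20\ell)$. There is one initial cooperator and at most one switch per step, so

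$$\max_{s'\le s}|C_{s'}\cap U|\le\frac{|U|}{20\ell}+1.$$

Using $S(s)\supseteq C_s$ and (A6) at time $s$, we get

$$\frac{|U|}{20\ell}\le|S(s)\cap U|\le\frac{|U|}4+5\ell\le\frac{|U|}2 .$$

Thus $S(s)$ splits $U$ into two parts, each of size at most $(1-\frac1{20\ell})|U|$, with at most $k_0$ edges between them.

We now use the standard recursion from separators to orderings, as in [15]. Starting from $S(t)$, split repeatedly until all parts have fewer than $20\ell$ vertices. The depth of the recursion is $O(\ell\log N)=O(\ell^2)$. At each split, place one part entirely before the other, and order the final parts arbitrarily.

An initial segment of this ordering cuts through at most one part at each depth. Its boundary therefore contains at most $k_0$ edges for each depth, at most $20\ell d$ edges inside a final part, and at most $k_0$ edges of $\partial S(t)$. Hence

$$\operatorname{width}(S(t))\lesssim B\ell^{4p+7}.$$

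Since $\ell>4$, this is at most $B\ell^A$ for large $A$. ∎

## B Proof of the main results: social welfare

### B.1 Welfare and the number of cooperators

**Lemma 4.** *Every scheme with budget $B\ge1$ satisfies*

$$\Big|SW-q\,\mathbb E\frac1T\int_0^T|C_t|\Big|\lesssim B .$$

*Proof.* The incentive terms in (2) are $O(B)$. By (1), it remains to bound the expected time average of $|\partial C_t|$.

We have $2|\partial C|\le\langle\mathbf 1,\alpha\rangle$. On $\mathcal G$, Lemma 3(a) with $S=\varnothing$ therefore bounds this average by $O(B)$. The complement of $\mathcal G$ contributes at most $dN/T$ to the expectation. ∎

### B.2 Analysis of Algorithm 1

**Lemma 5.** *Either version of Algorithm 1 spends at most $(k+d)\theta^\sharp$ per step. It aborts before time $T$ with probability at most $N/T$. The expected time until it aborts or enters its last stage is at most $2dN^2$.*

*Proof.* Each $U_i$ is an initial segment together with at most one further vertex. So $|\partial U_i|\le k+d$, which bounds the number of targeted players.

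Since $U_{i+1}\subseteq U_i\cup\{o_{i+1}\}$, all members of the current $U_i$ cooperate until the scheme aborts. Each of them exceeds every adjacent defector in fitness by at least $2\ell/\beta$. The probability of aborting in a given step is therefore at most $e^{-2\ell}=T^{-2}$, and there are $NT$ steps.

While $o_{i+1}$ is a defector, it copies $o_i$ with probability at least $1/(2dN)$ per step. Each stage before the last thus lasts at most $2d$ generations in expectation. There are at most $N^2$ such stages. ∎

### B.3 Proof of Theorem 1

By Theorem 2,

$$\mathbb E\frac1T\int_0^T|C_t|\le m(B\ell^A)+\frac NT.$$

Lemma 4 then gives the upper bound.

For the lower bound, put $k=B/(A\ell)\ge1$. If $m(k)=0$, spend nothing and apply Lemma 4. Otherwise run either version of Algorithm 1 on a set of size $m(k)$ and width at most $k$. Since $\theta^\sharp\lesssim\ell$, it respects the budget for large $A$. By Lemma 5 and $T\ge N^4$,

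$$\mathbb E\frac1T\int_0^T|C_t|\ge m(k)\Big(1-\frac{N+2dN^2}T\Big)\ge m(k)-O(1).$$

Lemma 4 completes the proof. ∎

### B.4 Proof of Theorem 3

(i) Run Algorithm 1 with $S=V$, $k=\operatorname{cw}(G)$ and $T=N^4$. It respects the budget for large $A$. By Lemma 5 and Markov's inequality, it fails to enter its last stage by time $T$ with probability at most $(N+2dN^2)/N^4\le A/N^2$.

(ii) The only set containing $V$ is $V$ itself, and its width is $\operatorname{cw}(G)>B\ell^A$. The claim follows from Theorem 2. ∎

### B.5 Proof of Proposition 1

Let $n_0=\lceil A_3B\rceil$ for a large constant $A_3$. If $n_0\le|C|\le N-n_0$, a uniform scheme spends at most $1/A_3$ on each player. By Lemma 1, for large $A_3$ such states satisfy

$$\langle\mathbf 1,\sigma\rangle\le2\gamma|\partial C|\le\gamma\langle\mathbf 1,\alpha\rangle.$$

Work on $\mathcal G$. Suppose the number of cooperators first reaches a value $n\in(n_0,N-n_0]$ at time $t\le T$. Let $s$ be the last earlier time at which it equals $n_0$. The displayed inequality holds throughout $[s,t)$. Applying (A4) with $\psi=\mathbf 1$, together with (A1) and (A3), gives

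$$\tfrac34n-dn_0\lesssim\ell.$$

Hence every attained value $n\le N-n_0$ is $O(B+\ell)$. If a value above $N-n_0$ is attained, then $N-n_0$ is either at most $n_0$ or is itself attained, so $N=O(B+\ell)$.

In all cases $|C_t|\lesssim B+\ell$ for every $t\le T$ on $\mathcal G$. The complement of $\mathcal G$ contributes at most $N/T$ to the expected average of $|C_t|$. Lemma 4 now gives $SW\lesssim B+\ell$. ∎
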